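# How many bits does a fast linear distributed algorithm with memory need?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how much information about $G$ the weights of a stationary linear iteration must carry in order to solve $G\mathbf x=\mathbf b$. For real $n\times n$ matrices with singular values in a known range, one bit per processor is necessary and sufficient for a distributed iteration to converge. Fast convergence costs far more, however much memory is used. Let $G$ be the quotient of two independent Gaussian matrices, and let $2\le L\le c\sqrt{n/\log n}$. We prove that any one iteration, distributed or not and with any amount of memory, has spectral radius at most $1-e^{-L}$ with probability at most $\exp(-cn^2/(L^4\log L))$. The exponent 4 cannot be lowered below 3. Consequently, polynomial convergence time on half of these matrices requires $n^2/\mathrm{polylog}\,n$ bits, and we show that $O(n^2\log n)$ bits suffice.

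KEY WORDS: distributed algorithms; decentralized control; description length; random matrices; hole probability

## 1. INTRODUCTION AND PROBLEM FORMULATION

Memory is a classical means of accelerating linear iterations [1]. Roy, Wan, Saberi and Xue [2] showed that it also enlarges the class of systems that a network can solve. With one storage variable per processor, their iteration can be made to converge for every nonsingular $G$. When a diagonal scaling of Fisher–Fuller type [3] gives $G$ a positive spectrum, they also obtain a square-root acceleration. The weights are in general computed centrally and handed to the processors, although [2] observes that one set of weights may serve a whole class of matrices.

Here, we bound how large such a class can be, and hence how far the acceleration in [2] can be extended by weights of limited precision. Formally, let $\mathbf e[k]=G\mathbf x[k]-\mathbf b$, with $G\in\mathbb R^{n\times n}$. A **design** is a choice of real matrices $Q,R,V,T$ in the iteration

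$$\mathbf x[k+1]=\mathbf x[k]+Q\mathbf e[k]+R\mathbf z[k],\qquad \mathbf z[k+1]=T\mathbf z[k]+V\mathbf e[k].\tag{1}$$

The storage vector $\mathbf z$ may have any finite dimension. The design is **distributed** if each processor $i$ updates $x_i$ and its own storage variables from these variables and $e_i$ alone. The point $(G^{-1}\mathbf b,\mathbf 0)$ is fixed, and convergence to it is governed by the spectral radius $\rho(G)$ of

$$A(G)=\begin{bmatrix}I+QG&R\\VG&T\end{bmatrix}.$$

We call $1/(1-\rho)$ the **convergence time**, taken to be infinite if $\rho\ge1$. The iteration in [2] injects $\mathbf b$ differently, but has the same state matrix, with diagonal $n\times n$ weights.

A **$B$-bit rule** is a list of at most $2^B$ designs, fixed in advance, from which a designer who knows $G$ selects one. The listed weights may be arbitrary real numbers, and the selection may use unlimited computation. Thus $B$ counts all the information about $G$ in the weights, under any encoding. We consider two families of matrices:

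- the class $\mathcal G(n,\kappa)$ of matrices with all singular values in $[1/\kappa,1]$;
- **random $G$**, meaning $G=\Gamma_1^{-1}\Gamma_2$, where the real $n\times2n$ matrix $\Gamma=[\Gamma_1\ \Gamma_2]$ has independent standard Gaussian entries.

For the symmetric positive-definite members of $\mathcal G(n,\kappa)$, one design from [2] has convergence time $O(\sqrt\kappa)$, so no bits are needed. We show that distributed convergence on the whole class takes exactly $n$ bits (Theorem 1). Our main result (Theorem 2) shows that polynomial convergence time for random $G$ takes nearly $n^2$ bits, about as many as writing down $G$. A worst-case version holds on $\mathcal G(n,\kappa)$ for large $\kappa$ and $n$. These limits apply to stationary linear iterations of the form (1). They do not cover time-varying or adaptive methods, or methods that use $G^T$.

We close the formulation by comparing with earlier work. Sarlette [4] proved that further memory does not improve the guaranteed rate for symmetric maps with common scalar weights. Dereziński, Epperly and Meyer [5] proved that transpose-free solvers with no prior knowledge of $G$ need of order $n$ matrix–vector products. Query bounds of that kind cannot exceed $n$. Mårtensson's unmixing problem [6] concerns finite lists of memoryless gains, with no rate requirement. Lower bounds on the size or bit length of static stabilizing gains for specially constructed plants appear in [7, 8]. We know of no earlier bound relating rate to description length that allows arbitrary memory and arbitrary matrix weights.

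## 2. RESULTS: BITS FOR CONVERGENCE AND FOR FAST CONVERGENCE

After some preliminaries, we treat convergence and then fast convergence. Two examples show that the main bound is close to the truth.

### 2.1. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line, and $n\ge2$. By a Schur complement, the characteristic polynomial of $A(G)$ is

$$\chi_G(\zeta)=(\zeta-1)^n\det(\zeta I-T)\det(I-GK(\zeta)),\qquad K(\zeta)=\frac{Q+R(\zeta I-T)^{-1}V}{\zeta-1}.\tag{2}$$

With probability $1-O(1/n)$, all singular values of $\Gamma_1$ and $\Gamma_2$ lie in $[n^{-2},3\sqrt n]$ [9]. In particular, random $G$ is polynomially conditioned with high probability.

We write $s_1\ge s_2\ge\cdots$ for singular values, and use Weyl's inequality $s_{2m-1}(\mathcal L+\mathcal L')\le s_m(\mathcal L)+s_m(\mathcal L')$ [10]. For $n$-dimensional subspaces $W,W'$ of $\mathbb C^{2n}$, let $s_i(W,W')$ be the sines of their principal angles, in decreasing order. Then $d(W,W')=(\sum_i s_i(W,W')^2)^{1/2}$ is a metric, being a multiple of the Frobenius distance between the orthogonal projections.

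Let $E_{x\in S(\mathcal X)}$ denote the average over the unit sphere of $\mathcal X$. Suppose that $\mathcal X$ has real dimension $D$, that $\mathcal L$ is real-linear and injective, and that $\Phi\ge0$ is homogeneous of degree $-D$. Polar coordinates give

$$E_{x\in S(\mathcal X)}\Phi(\mathcal Lx)=\frac{E_{y\in S(\mathcal L\mathcal X)}\Phi(y)}{\prod_i s_i(\mathcal L)}.\tag{3}$$

Also, if $D=2n$ and $\mathcal L$ is any real-linear map with $s_{8q}(\mathcal L)\ge\delta$, then

$$E_{x\in S(\mathcal X)}|\mathcal Lx|^{-4q}\le (n/2q)^{2q}\delta^{-4q}.\tag{4}$$

Indeed, the left side is at most $\delta^{-4q}E|g_{8q}|^{-4q}/E|g_{2n}|^{-4q}$, where $g_j$ is standard Gaussian in $\mathbb R^j$. The numerator expectation is at most $(4q)^{-2q}$, and the denominator is at least $(2n)^{-2q}$.

### 2.2. Convergence with one bit per processor

The following design combines the two-stage idea of [2] with the separated scales and successive sign choices of [3]. Only its signs depend on $G$.

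**Theorem 1**
There is a list of $2^n$ distributed designs, with one storage variable per processor, such that every $G\in\mathcal G(n,\kappa)$ has $\rho(G)\le1-(C\kappa)^{-3n^2}$ for one of them. The weights of each processor are determined by one sign. No shorter list of distributed designs, with any memory, gives convergence on all of $\mathcal G(n,\kappa)$.

*Proof*
Let $\varepsilon=(C\kappa)^{-n}$ and $\varepsilon_i=\varepsilon^{2(n-i+1)}$. For signs $\sigma_i$, use

$$x_i[k+1]=x_i[k]-\tfrac{\sigma_i}{2}\big(e_i[k]-(1-\varepsilon_i)z_i[k]\big),\qquad z_i[k+1]=e_i[k].$$

Put $D_i=\det(G+2\,\mathrm{diag}(\sigma_1,\dots,\sigma_i,0,\dots,0))$. The difference $D_i-D_{i-1}$ is odd in $\sigma_i$. Choose the signs successively so that it is zero or has the sign of $\det G$. Then all $D_i$ have that sign, and $\kappa^{-n}\le|D_i|\le3^n$.

Let $|\zeta|\ge1-\varepsilon\varepsilon_1$ and $s=\zeta-1$. We show that $\chi_G(\zeta)\ne0$. The diagonal entries of $K$ are $-\sigma_j(s+\varepsilon_j)/(2\zeta s)$. If $|s|>\varepsilon$, then $\|GK\|<1$ and we are done.

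If $|s|\le\varepsilon$, then $\mathrm{Re}\,s\ge-\varepsilon(\varepsilon_1+|s|)$, and hence $|s+\varepsilon_j|\ge(|s|+\varepsilon_j)/2$. Put $\theta_j=s/(s+\varepsilon_j)$. Then $\chi_G(\zeta)$ is a nonzero multiple of $\det(G+2\zeta\,\mathrm{diag}(\sigma_j\theta_j))$. Let $i$ be the first index with $|s|\le\varepsilon_i/\varepsilon$. We have

$$|1-\theta_j|\le2\varepsilon\ \ (j<i),\qquad|\theta_j|\le2\varepsilon\ \ (j>i),\qquad|\theta_i|\le2,\qquad\mathrm{Re}\,\theta_i\ge-4\varepsilon.$$

The determinant therefore differs from $D_{i-1}+\theta_i(D_i-D_{i-1})$ by at most $C_1^n\varepsilon$, with $C_1$ absolute. The latter number has modulus at least $\kappa^{-n}-4\varepsilon3^n$. So the determinant is nonzero when $C$ is large.

For the lower bound, take $G=\mathrm{diag}(g_i)$ with $g_i=\pm1$. For a distributed design, $\chi_G$ is a product of monic real local polynomials. The $i$th takes the value $g_ic_i$ at $\zeta=1$, where $c_i$ depends only on the design. Convergence requires $g_ic_i>0$ for all $i$, so each design serves at most one of these $2^n$ matrices. □

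### 2.3. A limit on fast convergence for arbitrary memory

We will view a design as a holomorphic curve of subspaces, on none of which $\Gamma$ may be singular. Jensen's formula then forces either an unusually large determinant or many unusually small ones. The first lemma controls the second possibility.

For a complex $n\times n$ matrix $M$, define

$$Z(M)=n!\;E_{u\in S(\mathbb C^n)}|Mu|^{-(2n-3/2)}.$$

For invertible $M$, (3) gives

$$Z(M)\ge n!\,s_n(M)^{3/2}|\det M|^{-2}=n!\,|\det M|^{-1/2}\|\mathrm{adj}\,M\|^{-3/2}.\tag{5}$$

We write $\Gamma|_W$ for the matrix of the restriction of $\Gamma$ to $W$ in an orthonormal basis.

**Lemma 1**
Let $q\ge1$ be an integer with $18q\le n$. Let $W_1,\dots,W_q$ be $n$-dimensional subspaces of $\mathbb C^{2n}$, and suppose that
$$\delta_{ij}=\min\{s_{18q}(W_i,W_j),\,s_{18q}(\overline{W_i},W_j)\}>0\qquad(i<j).$$
Then
$$E\prod_{j=1}^qZ(\Gamma|_{W_j})\le(Cn^3)^q\,(Cn/q)^{2q^2}\prod_{i<j}\delta_{ij}^{-8}.$$

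*Proof*
*Step 1: integrating out $\Gamma$.* Take independent uniform vectors $w_j\in S(W_j)$. Let $\mathcal V_r$ be the span of $w_1,\bar w_1,\dots,w_r,\bar w_r$, and let $x_r$ be the projection of $w_r$ on $\mathcal V_{r-1}^\perp$. Define

$$\Delta(x)=|x\wedge\bar x|^2=|x|^4-|x^Tx|^2,\qquad\Theta(x)=\Delta(x)^{-n/2}\big(\Delta(x)/|x|^4\big)^{3/4}.$$

Fix the $w_j$ and condition on the restriction of $\Gamma$ to $\mathcal V_{r-1}$. Since this space is closed under conjugation, $\Gamma w_r$ is a known vector plus the independent Gaussian vector $\Gamma x_r$. Hence, conditionally,

$$Ee^{-t|\Gamma w_r|^2}\le\big(1+2t|x_r|^2+t^2\Delta(x_r)\big)^{-n/2}.$$

Drop the term 1, multiply by $t^{n-7/4}$, and integrate over $t>0$. The left side becomes at least $(n-2)!\,E|\Gamma w_r|^{-(2n-3/2)}$. On the right, substitute $v=2|x_r|^2/(t\Delta)$ and use $|x_r|\le1$. The result is at most $\Theta(x_r)\int_0^\infty v^{-1/4}(1+v)^{-n/2}dv\le C\Theta(x_r)$. Therefore

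$$E\prod_jZ(\Gamma|_{W_j})\le(Cn^2)^q\,E\prod_r\Theta(x_r).\tag{6}$$

*Step 2: a recursion.* Let $D_j(\mathcal V)$ be the Gram determinant of the projections on $\mathcal V^\perp$ of an orthonormal basis of $W_j$. Put

$$\Xi_r=\prod_{i\le r}\Theta(x_i)\prod_{j>r}D_j(\mathcal V_r)^{-1},\qquad\Xi_0=1.$$

Fix $w_1,\dots,w_{r-1}$. Let $\Pi$ and $\Pi_j$ be the orthogonal projections on $\mathcal V_{r-1}^\perp$ and $(\mathcal V_{r-1}+W_j)^\perp$, and let $\mathcal X=\Pi W_r$. Computing the Gram determinant of $x_r,\bar x_r$ and the projected basis of $W_j$ in two orders gives

$$\frac{D_j(\mathcal V_{r-1})}{D_j(\mathcal V_r)}=\Psi_j(x_r),\qquad\Psi_j(x)=\frac{|x\wedge\bar x|^2}{|\Pi_jx\wedge\Pi_j\bar x|^2}.$$

The real Jacobian of $\Pi$ on $W_r$ is $D_r(\mathcal V_{r-1})$. So (3) yields

$$E[\Xi_r\mid w_1,\dots,w_{r-1}]=\Xi_{r-1}I_r,\qquad I_r=E_{x\in S(\mathcal X)}\,\Theta(x)\prod_{j>r}\Psi_j(x).$$

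By (6), it suffices to prove

$$I_r\le4n\,(Cn/q)^{2q}\prod_{j>r}\delta_{rj}^{-8}.\tag{7}$$

Note that $\Delta>0$ almost everywhere on $\mathcal X$, because it is a real polynomial that is positive at nonzero solutions of $x^Tx=0$. Thus (7) also shows inductively that the Gram determinants above are almost surely positive.

*Step 3: proof of (7).* We use the identity

$$\Delta(x)^{-n/2}=\frac{2(n-1)}{\pi}\int_{|\lambda|<1}\frac{(1-|\lambda|^2)^{n-2}}{|x-\lambda\bar x|^{2n}}\,d^2\lambda.\tag{8}$$

To verify it, note that $|x-\lambda\bar x|^2/(1-|\lambda|^2)$ equals $\Delta(x)^{1/2}$ times the hyperbolic cosine of the hyperbolic distance from $\lambda$ to a point depending on $x$. The measure $(1-|\lambda|^2)^{-2}d^2\lambda$ is invariant. We may therefore move that point to 0, where the integral is elementary.

Fix $\lambda$, and put
$$y=x-\lambda\bar x,\qquad x'=(1-|\lambda|^2)x=y+\lambda\bar y.$$
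By Takagi's factorization [10], $\mathcal X$ has an orthonormal basis $f_1,\dots,f_n$ in which the symmetric form $\bar\lambda x^Tx$ is diagonal, with entries $b_l\in[0,|\lambda|]$. The real-linear map $x\mapsto y$ has singular vectors $f_l$ and $\mathrm if_l$. The corresponding singular values are $t_l^-$ and $t_l^+$, where $t_l^\pm=(1+|\lambda|^2\pm2b_l)^{1/2}$. Put

$$\gamma_l=\frac{1-|\lambda|^2}{t_l^-t_l^+}\le1.$$

Order these numbers increasingly, and set $m=8q$ and $\gamma=\gamma_m$. Let $\mathcal X_0$ be the real span of the $f_l$ with $l>m$. Since $t_l^+\ge1$,

$$|x'|\ge\gamma|y|\qquad(x\in\mathcal X_0).\tag{9}$$

Fix $j>r$, write $\delta=\delta_{rj}$, and let $(\alpha,\beta)$ be a unit vector in $\mathbb C^2$. We claim that

$$s_m\big(y\mapsto\Pi_j(\alpha y+\beta\bar y)\big)\ge\gamma\delta^2/16.\tag{10}$$

Since $\dim\mathcal V_{r-1}\le2q$ and $\Pi$ is a contraction, $\Pi_j$ has at least $2m$ complex singular values $\ge\delta$ on each of $\mathcal X$ and $\overline{\mathcal X}$. Put $\beta'=\beta-\alpha\lambda$, and consider two cases.

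Suppose that $|\beta'|\ge\gamma\delta/8$. The map $\mathcal Lx=\Pi_j(\alpha y+\beta\bar y)$ satisfies $\mathcal Lx+\mathrm i\mathcal L(\mathrm ix)=2\beta'\Pi_j\bar x$. Weyl's inequality gives $s_m(\mathcal L)\ge|\beta'|\delta$. Since $|x|\ge|y|/2$, (10) follows.

Suppose that $|\beta'|<\gamma\delta/8$. Then $|\alpha|\ge1/2$. The space $\mathcal X_0\oplus\mathrm i\mathcal X_0$ has complex codimension $m$ in $\mathcal X$, so $\Pi_j$ has at least $2m$ real singular values $\ge\delta$ on it. By Weyl's inequality, $|\Pi_jx|\ge\delta|x|/2$ on an $m$-dimensional subspace of $\mathcal X_0$. On that subspace, (9) and the identity $\alpha y+\beta\bar y=\alpha x'+\beta'\bar y$ give $|\Pi_j(\alpha y+\beta\bar y)|\ge\gamma\delta|y|/8$. This proves (10).

Now insert (8) in $I_r$ and use (3) to make $y$ uniform on its unit sphere. For $|y|=1$,

$$\frac{\Delta(x)}{|x|^4}\le\frac{(1-|\lambda|^2)^2}{|x'|^4},\qquad\Psi_j(x)=\Psi_j(y)\le|\Pi_jy\wedge\Pi_j\bar y|^{-2}=E_{(\alpha,\beta)\in S(\mathbb C^2)}|\Pi_j(\alpha y+\beta\bar y)|^{-4},$$

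where the last equality is again (3). We obtain

$$I_r\le\frac{2n}{\pi}\int_{|\lambda|<1}(1-|\lambda|^2)^{-1/2}\Big(\prod_l\gamma_l\Big)\,E_y\Big[|x'|^{-3}\prod_{j>r}\Psi_j(y)\Big]d^2\lambda.$$

The bracket has at most $q$ factors. Bound the $L^q$ norm of each by (4), using (9) for the first and (10) for the others. By Hölder's inequality, the expectation is at most $(Cn/q)^{2q}\gamma^{-4q}\prod_{j>r}\delta_{rj}^{-8}$. The factor $\prod_l\gamma_l\le\gamma^{8q}$ absorbs the power of $\gamma$, and the remaining integral equals $2\pi$. This proves (7). □

The second lemma places no restriction on the degree of the curve. This is what allows unlimited memory.

**Lemma 2**
Let $p$ be holomorphic near the closed unit disc, with nonzero decomposable values in $\bigwedge^n\mathbb C^{2n}$. Let $W(\xi)$ be the subspace represented by $p(\xi)$. Suppose that $d(W(0),W(a))^2\ge\tau\ge C\log n$ for some $|a|\le1/2$. Then the probability that $F(\xi)=(\bigwedge^n\Gamma)p(\xi)$ has no zero in the closed disc is at most

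$$\exp\big(-c\tau^2/\log(en/\tau)\big).$$

*Proof*
For $b\in\{0,a\}$, let $\mu_b$ be the Poisson measure of $b$ on the unit circle. Each of these two measures is at most three times the other. Put

$$H_b=\int\log\|p\|\,d\mu_b-\log\|p(b)\|.$$

Let $b_*$ maximize $H_b$, and write $H=H_{b_*}$ and $\mu=\mu_{b_*}$. For any orthogonal projection $P$ of $\bigwedge^n\mathbb C^{2n}$, the function $\log\|Pp\|$ is subharmonic. So $\Phi=\|Pp\|/\|p\|\le1$ satisfies

$$\int\log(1/\Phi)\,d\mu_b\le H_b+\log(1/\Phi(b)).\tag{11}$$

This is a form of Nevanlinna's first main theorem.

*Step 1: $H$ is large.* Let $P$ project on the line through $p(b)$. Then $\Phi(\xi)$ is the product of the cosines of the principal angles between $W(\xi)$ and $W(b)$, which is at most $\exp(-d(W(\xi),W(b))^2/2)$. Hence $\int d(W(\xi),W(b))^2d\mu_b\le2H_b$. The triangle inequality now gives

$$\tau\le4H_0+12H_a\le16H.\tag{12}$$

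*Step 2: typical points are separated.* Let $w=\lceil\tau/8\rceil$, and let $q\ge1$ be an integer with $36q\le w$. Fix any $n$-dimensional subspace $W'$. For one $b\in\{0,a\}$ we have $d(W(b),W')^2\ge\tau/4$, and so $s_w(W(b),W')^2\ge\tau/(8n)$.

Let $P$ project on $\bigoplus_{l\ge w}\bigwedge^{n-l}W'\otimes\bigwedge^lW'^\perp$. With $s_i=s_i(W(\xi),W')$, expansion in principal vectors gives

$$\Phi^2=\sum_{|J|\ge w}\ \prod_{i\in J}s_i^2\prod_{i\notin J}(1-s_i^2).$$

This is the probability that at least $w$ of $n$ independent events, with probabilities $s_i^2$, occur. Therefore $s_w^{2w}\le\Phi^2\le\binom nw s_{18q}^{\,w}$. Apply (11) at $b$ and use $\mu\le3\mu_b$ to get

$$\int\log\frac1{s_{18q}(W(\xi),W')}\,d\mu(\xi)\le C\Big(\frac H\tau+\log\frac{en}\tau\Big).\tag{13}$$

*Step 3: moments.* Let $M(\xi)=\Gamma|_{W(\xi)}$, and put

$$X=\log\frac{|\det M|}{\sqrt{n!}},\qquad Y=\log\frac{\|\mathrm{adj}\,M\|}{\sqrt{n!}}.$$

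The squared distance of a row of $M$ from a fixed subspace of codimension $j$ is a real Gaussian quadratic form, with trace $j$ and eigenvalues in $[0,1]$. By convexity, its $q$th moment is at most $E|g_j|^{2q}$. Moreover,

$$\prod_{j=1}^n\frac{E|g_j|^{2q}}{j^q}=\prod_{i=0}^{q-1}\binom{n+2i}{2i}\le(en/q)^{2q^2}.$$

Now $\|\mathrm{adj}\,M\|^2$ is at most the sum of the $n$ Gram determinants of $n-1$ rows. Exposing rows one at a time, we find at each $\xi$ that

$$Ee^{2qX},\ Ee^{2qY}\le n^q(en/q)^{2q^2}.\tag{14}$$

Next, use Hölder's inequality in the form $\log E\exp\int f\le\int\log Ee^f$. Take $f=\sum_{j=1}^q\log Z(M(\xi_j))$ and integrate with respect to $\mu^{\otimes q}$. Lemma 1, and (13) with $W'=W(\xi_i)$ and $W'=\overline{W(\xi_i)}$, give

$$\log E\exp\Big(q\int\log Z\,d\mu\Big)\le Cq\log n+Cq^2\Big(\log\frac{en}q+\frac H\tau\Big).\tag{15}$$

*Step 4: conclusion.* On the event $\mathcal E$ that $F$ has no zero, $\log|F|$ is harmonic. Since $|F|=\|p\|\,|\det M|$, (5) gives

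$$H=X(b_*)-\int X\,d\mu\le X(b_*)+3\int Y\,d\mu+2\int\log Z\,d\mu.$$

Multiply by $q/6$, exponentiate, and apply Hölder's inequality with exponents $6,2,3$. By (14) and (15),

$$\log\Pr(\mathcal E)\le-\frac{qH}6+Cq\Big(\log n+q\log\frac{en}q+\frac{qH}\tau\Big).$$

Choose $q=\lfloor c_1\tau/\log(en/\tau)\rfloor$. Then $q/\tau\le c_1$ and $q\log(en/q)\le c_1(2+\log(1/c_1))\tau$. Take $c_1$ small, and then take the constant in the hypothesis $\tau\ge C\log n$ large. This ensures $1\le q\le w/36$. By (12), it also gives $\log\Pr(\mathcal E)\le-qH/12\le-q\tau/192$. □

**Remark**
The use of Jensen's formula to bound the probability of having no zeros goes back to Offord; see Sodin [11]. For general Gaussian analytic functions, it gives an exponent linear in the expected number of zeros. Sodin and Tsirelson [12] obtained a quadratic exponent for the Gaussian entire function. Here, a linear exponent would yield at most of order $n$ bits. Lemma 1 supplies a nearly quadratic exponent for every curve that moves in many directions.

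We now obtain the main result.

**Theorem 2**
Let $G$ be random, let $L\ge2$, and let $n\ge CL^2\log n$. For every design, with any amount of memory,

$$\Pr\{\rho(G)\le1-e^{-L}\}\le\exp\Big(-\frac{cn^2}{L^4\log L}\Big).$$

*Proof*
Put $r=1-e^{-L}$, and let $N$ be the size of $A(G)$. Let $p(\zeta)$ be the exterior product of the columns of $\left[\begin{smallmatrix}I\\-K(\zeta)\end{smallmatrix}\right]$, multiplied by $\zeta^{-N}(\zeta-1)^n\det(\zeta I-T)$. By (2),

$$\big({\textstyle\bigwedge^n}\Gamma\big)p(\zeta)=\zeta^{-N}\det\Gamma_1\;\chi_G(\zeta).\tag{16}$$

The functionals $\bigwedge^n\Gamma$ span the dual space, so $p$ is a polynomial in $1/\zeta$. Its values are decomposable, by continuity. We may assume that some matrix has $\rho\le r$. Then (16) shows that $p$ does not vanish on $\{|\zeta|>r\}\cup\{\infty\}$.

At infinity, $p$ represents $\mathbb C^n\oplus0$. From the form of $I-A(G)$, the value $\chi_G(1)$ is a constant times $\det G$. So the right side of (16) at $\zeta=1$ is a constant times $\det\Gamma_2$, and $p(1)$ represents $0\oplus\mathbb C^n$. These two subspaces are at distance $\sqrt n$.

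The map $\omega=(\zeta-r)/(\zeta+r)$ carries our domain onto the right half-plane. It sends $\infty$ to 1, and sends 1 to a point $\omega_0\ge e^{-L}/2$. Join these by points $\omega_0<\dots<\omega_\ell=1$ with successive ratios at most $5/4$ and $\ell\le7L$. For some $j$, the subspaces at $\omega_j$ and $\omega_{j+1}$ are at distance at least $\sqrt n/(7L)$. This $j$ depends only on the design and on $L$.

Apply Lemma 2 to the disc $|\omega-\omega_j|\le\omega_j/2$, with $\tau=n/(49L^2)$. If $\rho(G)\le r$, then (16) has no zero in that disc. □

**Corollary 1**
Let $L\ge2$. A $B$-bit rule must have $B\ge cn^2/(L^4\log L)$ in each of the following cases.

(i) It achieves convergence time at most $e^L$ for random $G$ with probability at least $1/2$, and $n\ge CL^2\log n$.

(ii) It achieves convergence time at most $e^L$ on all of $\mathcal G(n,\kappa)$, and $\min\{\kappa,\,n/\log n\}\ge CL^4\log L$.

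*Proof*
Part (i) is a union bound. For (ii), the matrix $\Sigma=\Gamma_1^T\Gamma_1$ has density proportional to $(\det\Sigma)^{-1/2}e^{-\mathrm{tr}\,\Sigma/2}$ on the positive-definite cone. The set $n^{-4}I\preceq\Sigma\preceq9nI$ has probability at least $1/2$. Translating this set by $(16n/\kappa)I$ shows that

$$\Pr\{(16n/\kappa)I\preceq\Sigma\preceq16nI\}\ge\exp(-8n^2/\kappa-Cn\log n).$$

The same holds independently for $\Gamma_2$. Thus $\kappa^{-1/2}G\in\mathcal G(n,\kappa)$ with probability at least $\exp(-16n^2/\kappa-Cn\log n)$. Absorb the factor $\kappa^{-1/2}$ into $Q$ and $V$, and apply Theorem 2 with a union bound. □

Three consequences show how far the results of [2] can be improved.

1. For fixed $a>0$, convergence time $n^a$ on half of the random matrices needs $\Omega(n^2/(\log^4n\,\log\log n))$ bits. With a bounded number of weights per processor, as in [2], the word length must be nearly linear in $n$.
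2. With $O(n)$ bits in all, as for the iteration of [2] at any fixed word length, the convergence time for random $G$ is $\exp(\Omega((n/\log n)^{1/4}))$ with probability tending to one.
3. For fixed $a>0$, large $\kappa$ and sufficiently large $n$, convergence time $\kappa^a$ on $\mathcal G(n,\kappa)$ needs $\Omega(n^2/(\log^4\kappa\,\log\log\kappa))$ bits.

### 2.4. Example 1: a nearly optimal number of bits

We place all the memory at one processor, following the single-channel idea of Corfmat and Morse [13], and count the bits that this takes.

**Theorem 3**
There is an $O(n^2\log n)$-bit rule of distributed designs that achieves $\rho(G)<1/2$ for random $G$ with probability $1-O(1/n)$. One processor has $n-1$ storage variables, and the others have none.

*Proof*
Let processors $i\ge2$ use $x_i[k+1]=x_i[k]-e_i[k]$. Let processor 1 increment $x_1$ by $e_1$ filtered through $-\beta(s)/\alpha(s)$. Here $s=\zeta-1$, the polynomial $\alpha$ is monic of degree $n-1$, and $\deg\beta\le n-1$. With $u$ the first coordinate vector, put

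$$F=-(I-uu^T)G,\qquad D(s)=\det(sI-F),\qquad g(s)=u^TG(sI-F)^{-1}u.$$

Then $\chi_G=D\cdot(\alpha+\beta g)$.

Choose $\beta$ so that the coefficients of $s^{-1},\dots,s^{-n}$ in the expansions of $\beta g$ and $(s+1)^{2n-1}/D$ at infinity agree. Since $\deg D=n$, the function $\alpha=(s+1)^{2n-1}/D-\beta g$ is then a monic polynomial of degree $n-1$, and $\chi_G=\zeta^{2n-1}$. The linear system for $\beta$ has matrix

$$(u^TGF^{i+j}u)_{0\le i,j<n}=\mathcal C(G^T)^T\,G\,\mathcal C(G),\qquad\mathcal C(G)=[u,Fu,\dots,F^{n-1}u].$$

Let $v_1,\dots,v_n$ be the Gram–Schmidt vectors of $\mathcal C(G)$. Let $h_j$ be the distance of $Fv_j$, equivalently of $Gv_j$, from the span of $v_1,\dots,v_j$. Given $\Gamma_1$ and $\Gamma_2v_1,\dots,\Gamma_2v_{j-1}$, the vector $\Gamma_2v_j$ is standard Gaussian. So, for $j<n$, $h_j$ is at least the modulus of a Gaussian variable with standard deviation at least $1/\|\Gamma_1\|$. With probability $1-O(1/n)$, therefore, all these $h_j$ are at least $n^{-3}$, and $\|G\|,\|G^{-1}\|\le3n^{5/2}$.

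The recurrence $h_jv_{j+1}=Fv_j-\sum_{i\le j}(v_i^TFv_j)v_i$ then gives $\|\mathcal C(G)^{-1}\|\le n^{Cn}$. The law of $G$ is invariant under left and right orthogonal multiplication, so $G^T$ has the same law and obeys the same bound. The Laurent coefficients used above are at most $n^{Cn}$, by Cauchy's estimate on $|s|=2\|G\|+1$. Hence all coefficients of $\alpha$ and $\beta$ are at most $n^{Cn}$.

Round the $2n-1$ free coefficients to multiples of $n^{-C'n}$. For large $C'$, this changes $\chi_G$ by less than $2^{-2n}$ on $|\zeta|=1/2$. Rouché's theorem gives $\rho<1/2$, and each coefficient takes $O(n\log n)$ bits. □

### 2.5. Example 2: what long memory can achieve

A long filter can steer the curve through a narrow gap in the spectrum. This limits how far Theorem 2 can be improved.

**Theorem 4**
Let $n$ be even and $128\le L\le n$. There is a distributed design, identical at all processors, such that for random $G$,
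$$\Pr\{\rho(G)\le1-e^{-L}\}\ge\exp(-Cn^2/L^3-Cn\log n).$$

*Proof*
Put $r=1-e^{-L}$, $\Lambda(u)=\sum_{1\le j\le e^L}u^j/j$ and $\varphi(\zeta)=\Lambda(r/\zeta)/\Lambda(r)$. We have $\Lambda(r)\ge L/4$. The classical bound on partial sine sums gives $|\mathrm{Im}\,\Lambda|\le2$ on the unit disc. Since $\varphi(1)=1$ and $\varphi(\infty)=0$, the function $K=\frac{\varphi}{1-\varphi}I$ is realized by a distributed design. The nonzero eigenvalues of $A(G)$ are then the zeros of $\det((1-\varphi)\Gamma_1-\varphi\Gamma_2)$.

Give a point $[x:y]$ of the Riemann sphere the height $2\,\mathrm{Im}(y\bar x)/(|x|^2+|y|^2)$. For $|\zeta|\ge r$, the point $[1-\varphi:\varphi]$ has height at most $\theta=32/L$ in modulus. It thus suffices to bound from below the probability of the event $\mathcal E$ that all roots of $\det(x\Gamma_1-y\Gamma_2)$ lie outside this band.

Let $n=2m$. We use the real generalized Schur form, as in [14], here with all diagonal blocks of size $2\times2$. Its Jacobian is a product of determinants of generalized Sylvester operators. Up to a constant, it equals $\mathcal R=\prod_{i<j}|\mathrm{Res}(f_i,f_j)|$, where the binary quadratic form $f_i$ is twice the determinant of the $i$th diagonal pencil. Almost every pencil has between 1 and $n!$ such decompositions, up to orthogonal changes of basis within the blocks. Hence

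$$\Pr(\mathcal E)\ge\frac{E[1_{\mathcal E}\mathcal R]}{n!\,E\mathcal R},\tag{17}$$

where the expectations are over independent standard Gaussian diagonal blocks.

The matrix of $f_i$ is a difference $\Sigma_1-\Sigma_2$ of independent $2\times2$ Wishart matrices with two degrees of freedom. Let $\nu_i$ be the sum of the moduli of its eigenvalues. Then $f_i$ is a product of two complex linear forms of squared norm $\nu_i$. So $\mathcal R$ equals $\prod_i\nu_i^{n-2}$ times the product of the chordal distances between roots of different $f_i$, with the sphere scaled to have diameter 1.

For the denominator of (17), apply Hadamard's inequality to a binomially weighted Vandermonde matrix. It bounds the product of the distances among any $m$ points by $\prod_l\binom{m-1}{l}^{-1/2}=e^{-m^2/4+O(n\log n)}$. Take the geometric mean over all ways of selecting one root of each $f_i$. Each pair of roots of different forms occurs in a quarter of the selections. Also $\nu_i\le\mathrm{tr}(\Sigma_1+\Sigma_2)$, which is distributed as $|g_8|^2$. Therefore

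$$E\mathcal R\le(2n/e)^{nm}e^{-m^2+Cn\log n}.$$

For the numerator, let $\sigma$ be the uniform probability measure on the sphere. Obtain $\sigma'$ by removing the band and doubling the density at heights of modulus between $\theta$ and $2\theta$. The logarithmic potential of $\sigma$ is the constant $-1/2$. In stereographic coordinates from a pole, let $\mathcal M(t)$ be the mass of $\sigma'-\sigma$ within radius $e^t$. Then $|\mathcal M|\le\theta$, and $\mathcal M$ vanishes for $|t|>C\theta$. By rotational symmetry,

$$\iint\log\mathrm{dist}\;d\sigma'd\sigma'=-\tfrac12-\int\mathcal M(t)^2dt\ge-\tfrac12-C\theta^3.$$

Restrict each $f_i$ to be positive definite with $\nu_i\in[2n,2n+1]$. Its density there is at least $ce^{-n}/n$, as one sees by requiring $\mathrm{tr}\,\Sigma_2\le1$. In terms of $\nu$ and the upper root, Lebesgue measure on positive forms is proportional to $\nu^2\cdot\text{height}\;d\nu\,d\sigma$. So the density with respect to $d\nu\,d\sigma'$ is at least $c\theta e^{-n}$. Jensen's inequality, applied to the $2m(m-1)$ distances, gives

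$$E[1_{\mathcal E}\mathcal R]\ge(2n/e)^{nm}e^{-m^2-Cn^2\theta^3-Cn\log n}.$$

Substitution in (17) completes the proof. □

Taking $L=n^{1/4}$ shows that the exponent 4 in Theorem 2 cannot be replaced by any number below 3.

## 3. CONCLUSIONS AND FUTURE WORK

We draw two conclusions about stationary linear distributed solvers.

- On $\mathcal G(n,\kappa)$, convergence needs only one storage variable and one bit per processor, and this number of bits is optimal.
- For random $G$, polynomial convergence time takes $n^2$ bits, up to logarithmic factors. Neither extended memory nor centralized weights can remove this cost.

Two questions remain open.

- Theorems 2 and 4 place the correct power of $L$ between 3 and 4. We have not determined it.
- Theorem 3 concentrates the memory and the bits at one processor. We do not know whether $O(n^2\log n)$ bits suffice when every processor has bounded memory.
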